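# A SHORT AND TIGHT ANALYSIS OF THE GREEDY HEURISTIC FOR WEIGHTED STOCHASTIC MATCHINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weighted stochastic matching in the probe-and-commit model with patience constraints. Edges are present independently, and the smallest edge probability $p_{min}$ is assumed to be positive. Mukherjee and Subramanian [8] proved that the greedy heuristic, which always probes an available edge of largest expected weight, has approximation ratio at most $2/p_{min}^2$. Their proof is an induction on decision trees. We give a direct charging proof, two paragraphs long, of the stronger bound $2/p_{min}$. A small change to their lower bound example shows that this is the exact worst-case ratio of the heuristic for every value of $p_{min}$ in $(0,1]$.

*Key words and phrases.* stochastic matching, greedy algorithms, approximation ratio, charging arguments.

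## 1. Introduction

The greedy algorithm for ordinary weighted matching loses at most a factor of two, because each edge it picks eliminates at most two edges of an optimal matching, neither heavier than itself. In this paper we show that the same reasoning determines the worst-case ratio of the greedy heuristic for weighted stochastic matching.

An instance consists of a finite graph $G=(V,E)$, a weight $w_e\ge 0$ and a probability $p_e$ for each edge $e$, and a nonnegative integer *patience* $t_u$ for each vertex $u$. Each edge $e$ is present with probability $p_e$, independently of the others. A *strategy* knows the instance, but learns whether an edge is present only by probing it. It may be adaptive and randomized. A probed edge that is present must be added to the output, the output must be a matching, and at most $t_u$ edges at $u$ may be probed. We write $\mathbb{E}[OPT]$ for the largest expected output weight of any strategy, and put $p_{min}=\min_e p_e$.

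The heuristic **GRD-EW** of Mukherjee and Subramanian [8] repeatedly probes an available edge maximizing $w_ep_e$. Let $Gr$ be the weight of its output. The main theorem of [8] (Theorem 1 there, restated as Theorem 2) says that $\mathbb{E}[OPT]\le \frac{2}{p_{min}^2}\mathbb{E}[Gr]$, a bound which has content only when $p_{min}>0$. Since $p_{min}\le 1$, it is implied by the following theorem, which is proved in Section 3.

**Theorem 1.** *For every instance with $p_{min}>0$, and for every rule of breaking ties in* **GRD-EW**,
$$\mathbb{E}[OPT]\;\le\;\frac{2}{p_{min}}\,\mathbb{E}[Gr].$$

The proof in [8] builds two simulated strategies from an optimal decision tree. It bounds their losses using conditional expectations and an auxiliary instance with modified weights, and concludes by induction. Our proof needs none of these steps. Its idea is to charge to the edges that the heuristic *probes*, whether or not they turn out to be present. In every execution, these edges pay for any matching of $G$. Hence all we need to know about an optimal strategy is that it outputs a matching.

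Lemma 1 of [8] gives instances with ratio asymptotic to $2/p_{min}$ as $p_{min}\to 0$, and Section 6 of [8] asks for the gap between the upper and lower bounds to be closed. Theorem 1 closes it. With different parameters, their example also shows tightness at each fixed value of $p_{min}$. This is not needed for Theorem 1.

**Lemma 1.** *For every $p\in(0,1]$ and every $\epsilon>0$, there is an instance with $p_{min}=p$, in which each patience equals the degree of its vertex, such that $\mathbb{E}[OPT]/\mathbb{E}[Gr]\ge \frac{2}{p}-\epsilon$.*

### 1.1. Motivation

Chen et al. [5] proposed the model to describe kidney exchange and online dating. There a probe is a compatibility test or a date, a success commits both parties, and each participant tolerates only so many attempts. Trying the most valuable pair first is an obvious rule in such settings, so it is useful to know exactly how much it can lose.

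### 1.2. Related Work

For unit weights, Chen et al. [5] showed that the greedy heuristic has ratio at most 4, and Adamczyk [1] lowered this to 2. The proof in [8] adapts Adamczyk's method to weights. We know of no other proof of the theorem of [8], and of no earlier proof of the upper bound $2/p_{min}$ for **GRD-EW**.

The ingredients of our proof are known, and our contribution is to combine them.

- The two-to-one charging is the classical analysis of deterministic greedy matching; see Korte and Hausmann [7] and the survey of Avis [3].
- Crediting each probe with its expected gain is standard. It appears in the LP-based analyses of the unweighted greedy heuristic by Bansal et al. [4] and by Gupta and Nagarajan [6, Lemma 2.2]. These analyses use the probed edges to pay for exhausted patience, and the matched edges to pay for matched vertices. Here the probed edges pay for both.
- Adamczyk, Grandoni and Mukherjee [2, Lemma 4 and Section 2.2] use a lower bound on probabilities to pass from the weights $w_e$ to the weights $w_ep_e$, as we do. They analyze a different algorithm, which computes a maximum matching for the weights $w_ep_e$ and probes only its edges. Their argument gives ratio $1/p_{min}$ for that algorithm.

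No result of these papers is assumed below.

## 2. Preliminaries

We write $x_e=w_ep_e$. For $F\subseteq E$, we put $w(F)=\sum_{e\in F}w_e$ and $x(F)=\sum_{e\in F}x_e$.

### 2.1. Convention: patience values

No strategy can probe an edge at a vertex of patience zero. As in [8], we delete such edges at the outset. This cannot decrease $p_{min}$, and if no edge remains there is nothing to prove.

The algorithm in [8] also lowers each patience to the current degree of its vertex whenever it exceeds that degree. A vertex whose patience is at least its degree can afford all its remaining edges. So this step does not affect which edges are probed, and we omit it.

## 3. Analysis of the greedy heuristic

**Algorithm 1 (GRD-EW).** Start with $E'=E$ and $M=\emptyset$. While $E'\neq\emptyset$, perform the following round.

1. Select an edge $e=uv$ of $E'$ with largest $x_e$, and probe it.
2. If $e$ is present, add it to $M$ and set $t_u=t_v=0$. Otherwise, decrease $t_u$ and $t_v$ by one.
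3. Delete $e$ from $E'$. For each $z\in\{u,v\}$ with $t_z=0$, also delete from $E'$ all edges at $z$.

When $E'$ is empty, output $M$.

Let $P$ be the random set of edges probed by the algorithm.

**Proof of Theorem 1.** Let $N$ be a matching of $G$ with largest weight $w(N)$. Every strategy outputs a matching of $G$, so $\mathbb{E}[OPT]\le w(N)$. Consider any execution of Algorithm 1. Each $f\in N$ is deleted from $E'$ in some round; charge $f$ to the edge $e$ probed in that round. Then $x_f\le x_e$, since $f$ was in $E'$ when $e$ was selected. By step 3, $f$ contains an endpoint of $e$. As $N$ is a matching, each $e\in P$ is therefore charged at most twice. So, in every execution,
$$p_{min}\,w(N)\;\le\;x(N)\;\le\;2\,x(P). \tag{1}$$

The algorithm decides whether to probe $e$ after seeing only the outcomes of other edges. Thus the event $e\in P$ is independent of the presence of $e$, and $\mathbf{Pr}(e\in M)=p_e\,\mathbf{Pr}(e\in P)$. Together with (1), this gives
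$$\mathbb{E}[Gr]\;=\;\sum_{e\in E}w_ep_e\,\mathbf{Pr}(e\in P)\;=\;\mathbb{E}[x(P)]\;\ge\;\frac{p_{min}}{2}\,w(N)\;\ge\;\frac{p_{min}}{2}\,\mathbb{E}[OPT].\qquad\blacksquare$$

### 3.1. Proof of Lemma 1

We use the double star of [8, Section 3.4] with new weights and probabilities. Take an edge $uv$ of probability $1$ and weight $1+\frac1n$. Attach $n$ pendant edges to each of $u$ and $v$, all of probability $p$ and weight $\frac1p$. Let each patience equal the degree. Then $p_{min}=p$.

We have $x_{uv}=1+\frac1n$, while $x_e=1$ for every other edge. So the heuristic probes $uv$, finds it present and stops, giving $Gr=1+\frac1n$. Another strategy probes the pendant edges at $u$ until one is present or none is left, and then does the same at $v$. Its expected weight is $\frac2p\left(1-(1-p)^n\right)$. Hence
$$\frac{\mathbb{E}[OPT]}{\mathbb{E}[Gr]}\;\ge\;\frac{2}{p}\cdot\frac{1-(1-p)^n}{1+1/n},$$
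and the right side tends to $2/p$ as $n\to\infty$. ∎

## 4. Remarks

Theorem 1 and Lemma 1 show that, for each $p\in(0,1]$, the supremum of the ratio of **GRD-EW** over instances with $p_{min}=p$ is exactly $2/p$. We close with three comments on the scope of the proof.

- The proof compares $\mathbb{E}[Gr]$ with the heaviest matching of $G$ on the vertices of positive patience. So the bound $2/p_{min}$ holds even against a strategy that knows in advance which edges are present.
- The factor 2 counts the endpoints of an edge. For hypergraphs with at most $r$ vertices in each edge and $p_{min}>0$, the same proof gives ratio at most $r/p_{min}$.
- For unit weights and $p_{min}<1$, Adamczyk's bound of 2 [1] is better than both Theorem 1 and the theorem of [8]. Our argument does not recover it.
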